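\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Copt}{\mathcal{C}_{\mathrm{opt}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Collapse Without Screening:\\
A Sharp Doubly Exponential Bound on Escaping Reasoning Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Shortcut Screening Theorem of \citet{chen2026} states that outcome-based training admits a representation $Z$ with $I(Z;C\mid S)\approx0$, provided that a shortcut $S$ screens the causal feature $C$ off from the reward and is much easier to learn. We remove the screening hypothesis and prove collapse for the training process itself. Our setting is group-relative policy gradient with binary answers. The policy has a trained gain and readout on top of an arbitrary backbone, one coordinate of which carries the shortcut. The shortcut only has to beat chance, while $C$ may determine the answer. Let $r$ be the ratio of the complexities of $C$ and $S$. For sufficiently diverse prompts, every representation of moderate size obtained from training has expected $I(Z;C\mid S)$ exponentially small in $r$, for up to $\exp(e^{(1-\varepsilon)r})$ training prompts. Conversely, when $C$ is the answer and $S$ a noisy copy of it, an explicit backbone learns $C$ from about $\exp(e^{(1+\varepsilon)r})$ prompts. Here $\varepsilon$ tends to zero with the step size, so the constant in the top exponent is exact. As a consequence, there are tasks on $d$-bit inputs that supervised learning solves from $O(\log d)$ examples, and on which this form of training needs $2^{\Omega(d)}$ prompts with every such backbone.
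\end{abstract}

\section{Introduction}

A model trained on the correctness of its final answers can earn reward from a superficial cue and never learn the rule that produces those answers. \citet{chen2026} call this Reward-Induced Manifold Collapse. Their main theorem has two hypotheses: the reward $R$ satisfies $R\perp C\mid S$, and the optimization complexities satisfy $\Copt(S)\ll\Copt(C)$. It concludes that training admits a representation $Z^*\approx h(S)$, for which $I(Z^*;C\mid S)$ is zero or small.

The first hypothesis says that nothing is gained by learning $C$. It excludes the more worrying case in which the cue is often wrong and the rule is always right. The conclusion also leaves much open. The preference of the optimizer for $Z^*$ is argued informally, and no relation is given between the complexity gap, the size of the error and the length of training.

We show that collapse needs no screening. Group-relative methods such as GRPO \citep{shao2024} learn from a prompt only when the sampled answers disagree. Each such update tends to strengthen the shortcut, which makes the next disagreement rarer. We prove that, until $C$ is learned, $T$ prompts yield only about $\Copt(S)\log\log T$ updates, whatever the rest of the network does. Learning $C$ takes about $\Copt(C)$ updates, even when the learner chooses the prompts on which they occur. Equating the two counts gives the escape time
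\[
T^*=\exp\exp\Bigl((1\pm\varepsilon)\,\frac{\Copt(C)}{\Copt(S)}\Bigr).
\]
Section~\ref{sec:setup} specifies the model in which these statements hold. We make three contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{Collapse Without Screening.} For doubly exponentially many rounds, the whole training run is statistically indistinguishable from a run on screened data. This gives an explicit bound on $I(Z;C\mid S)$ for every compressed representation derived from the run. If the shortcut is also the most prominent feature, the greedy answer becomes $h(S)$ on every prompt.
\item \textbf{A Risk Bound Under Full Coverage.} Over the same period the model is essentially no more accurate than a predictor that sees only $S$. This holds even if almost half of the training prompts contradict the shortcut.
\item \textbf{The Exact Escape Time.} A matching construction shows that the doubly exponential horizon, including the constant in its top exponent, cannot be improved.
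\end{itemize}

\section{Related Work}

\subsection{Shortcut Learning and the Information Bottleneck}
We take the question and the decomposition into $C$ and $S$ from \citet{chen2026}. \citet{armstrong2026} and \citet{tavakoli2026} reduce the Information Bottleneck (IB) problem to a sufficient statistic, and the latter also bound the loss under approximate sufficiency. These results concern optimizers of the IB objective. Our shortcut can be very far from sufficient.

\citet{pezeshki2021} describe how an easy feature starves other features of gradient. The closest end-to-end theorem we know is that of \citet{labonte2026}, for two-layer ReLU networks trained with the logistic loss on XOR in dimension $d$. They prove that a spurious feature dominates after $O(\eta^{-1}\log d)$ steps of size $\eta$, provided it is wrong on a fraction $o(1/\log d)$ of the data. For a constant fraction they report evidence that XOR is eventually learned. We allow any fraction below $1/2$, any backbone and a doubly exponential horizon. The two settings use different losses, so neither theorem contains the other.

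\subsection{Slow Learning from Outcome Rewards}
It is well known that groups with equal rewards give no gradient \citep{yu2025,cai2026}. \citet{razin2024} show that small initial reward variance slows reinforcement finetuning. Our policy may start uniform, and the loss of variance is something we prove. \citet{li2021} construct tabular MDPs on which softmax policy gradient takes time doubly exponential in the effective horizon. Our problem has a single decision, and our bound covers every way of training the backbone. \citet{ranmilo2026} show that outcome rewards teach a transformer graph traversal when the data contain enough simple instances.

\subsection{Selective Sampling and Statistical Lower Bounds}
Our proofs use several classical ideas. Requesting a label when sampled predictions disagree is query by committee \citep{seung1992}. Counting updates by comparing progress with a norm is the perceptron argument \citep{novikoff1962}, which \citet{cesa2006} extend to selective sampling. Gradient steps on a product of weights act as multiplicative updates \citep{amid2020}. Bessel's inequality underlies statistical query bounds \citep{blum1994}, and \citet{abbe2020} compare training with a run on uninformative data. What we add is the doubly logarithmic count of updates for an arbitrary backbone, and a comparison with screened data that is tight in the number of updates.

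\section{Preliminaries and Problem Formulation}\label{sec:setup}

Logarithms are natural unless a base is shown. We use Ville's inequality: a nonnegative supermartingale started at $z_0>0$ ever exceeds $z_0/\alpha$ with probability at most $\alpha$. We also use Khintchine's inequality: $\|\sum_i\pm\beta_i\|_{L^k}\le\sqrt k\,\|\beta\|_2$ for independent uniform signs and $k\ge2$.

\subsection{The Data Generating Process}

\begin{definition}[Task]
Let $\nu$ be a law on a finite set, and let $c_1,\dots,c_M$ be candidate rules from this set to an alphabet of size $K\ge2$. For $W\sim\nu$, the values $c_\xi(W)$ are uniform and $k$-wise independent, where $k\ge2$ is even. Let $\mu$ be any joint law of a causal feature $C$ in that alphabet, a finitely valued shortcut $S$ and an answer $Y\in\{\pm1\}$.

Under $P_\xi$ we draw $(C,S,Y)\sim\mu$ and then $W\sim\nu(\,\cdot\mid c_\xi(W)=C)$. The prompt is $X=(S,W)$. The true rule $\xi^*$ is uniform on $\{1,\dots,M\}$, and training examples are drawn independently from $P_{\xi^*}$.
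\end{definition}

Thus $C$ can be computed from the prompt once the rule is known. For comparison we define the \emph{screened law} $P_0$, under which $W\sim\nu$ is independent of $(C,S,Y)\sim\mu$. Under $P_0$ we have $Y\perp X\mid S$, and
\[
\lambda_\xi:=\frac{dP_\xi}{dP_0}=K\,\one\{c_\xi(W)=C\}.
\]

\begin{assumption}[Better Than Chance]\label{as:chance}
There are $\rho\in(0,1]$ and a $\{\pm1\}$-valued function $h$ with $h(S)\,\E[Y\mid S]\ge\rho$.
\end{assumption}

This is our only condition on $\mu$. The main example is the \emph{noisy-hint task}. There $C=Y$ is a uniform sign, $S=YU$ for an independent sign $U$ of mean $\rho$, and $h(s)=s$. The reward $R$ for answering $h(S)$ then has $I(R;C\mid S)=H(C\mid S)$, so screening fails as badly as it can.

\subsection{Model and Optimization}

The policy answers $+1$ with probability $1/(1+e^{-f(x)})$, where
\[
f(x)=\sum_{j=1}^m a_j\,g_j\,\phi_j(x),\qquad \phi(x)\in[-1,1]^m .
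\]
We call $\phi$ the backbone. The head consists of a gain $g$ and a readout $a$, as in a final normalization layer followed by a linear map. Initially $g_j=1$ and $|a_j|\le1/2$. We write $f_t$ for the logit after $t$ rounds.

Each round draws a fresh example and $G\ge2$ independent answers $\hat Y_i$ from the current policy $\pi$. Their rewards $R_i=\one\{\hat Y_i=Y\}$ have mean $\bar R$. The round is \emph{split} if the answers disagree and \emph{unanimous} otherwise. In a unanimous round all advantages are zero. In a split round they are $(R_i-\bar R)/\tau(\bar R)$, where $\tau(z)=\tau(1-z)>0$. GRPO uses $\tau(z)=\sqrt{z(1-z)}$, and the leave-one-out baseline uses a constant. Since $\nabla\log\pi(\hat Y_i\mid X)=(R_i-\pi(Y\mid X))\,Y\nabla f(X)$, the policy gradient is
\[
\frac1G\sum_{i=1}^G\frac{R_i-\bar R}{\tau(\bar R)}\,\nabla\log\pi(\hat Y_i\mid X)
=\frac{\bar R(1-\bar R)}{\tau(\bar R)}\;Y\,\nabla f(X).
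\]
The head takes a gradient ascent step. Let $\eta_t$ be the learning rate times the scalar fraction on the right, with $\eta_t=0$ in unanimous rounds. That fraction does not change when $Y$ is flipped. We let the learning rate depend on the past and on the sampled answers, so $\eta_t$ is determined before $Y$ is consulted.

Put $u_j=(g_j+a_j)/2$ and $v_j=(g_j-a_j)/2$. Then $f=\sum_j(u_j^2-v_j^2)\phi_j$, and the step is exactly
\begin{equation}\label{eq:update}
u_j\leftarrow u_j\bigl(1+\eta_tY\phi_j(X)\bigr),\qquad
v_j\leftarrow v_j\bigl(1-\eta_tY\phi_j(X)\bigr).
\end{equation}

\begin{definition}[Transcript and Backbone]
The transcript $\cH_t$ consists of a random seed, independent of $\xi^*$ and the data, and one entry for each round up to $t$. A split round records $X,C,Y$ and the sampled answers. A unanimous round records a blank. The backbone after round $t$ may be \emph{any} function of $\cH_t$. We write $N_t$ for the number of split rounds up to $t$.
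\end{definition}

The policy gradient vanishes in unanimous rounds. The definition therefore covers a backbone of any architecture, trained on that gradient by any optimizer. It also allows unlimited computation, and it gives the backbone the true value of $C$ in split rounds.

\begin{assumption}[The Shortcut Reaches the Head]\label{as:head}
There is $\gamma\in(0,1]$ with $h(s)\,\phi_1(s,w)\ge\gamma$ for every transcript and every prompt $(s,w)$.
\end{assumption}

The other coordinates are free to copy the shortcut or to work against it.

\begin{definition}[Optimization Complexities]
Let $\eta>0$ be a lower bound on $\eta_t$ in split rounds. Set
\[
\ell=\Copt(C):=\log_KM,\qquad \kappa=\Copt(S):=\frac1{2\eta\rho\gamma},\qquad r:=\frac{\ell}{\kappa}.
\]
\end{definition}

These are concrete counterparts of the complexities of \citet{chen2026}, and both count examples. It takes about $\ell$ values of $C$ to identify the rule. It takes about $\kappa$ updates of size $\eta$ to multiply the weight of a shortcut of strength $\rho\gamma$ by $e$.

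\begin{assumption}[Complexity Gap]\label{as:gap}
For some $\varepsilon\in(0,1/2]$, split rounds have $\eta\le\eta_t\le\varepsilon\rho\gamma/100$, and
\[
r\ge\frac8\varepsilon\log\frac{100\,mG}{\varepsilon\rho\gamma},\qquad \ell\ge\frac{32G}{\varepsilon}.
\]
Throughout we write $\delta=e^{-\varepsilon r/8}$.
\end{assumption}

\subsection{Representations and the Information Bottleneck}

A \emph{representation} is the output $Z$ of an encoder $p(z\mid x)$ with a countable alphabet, where the encoder is determined by $\cH_T$. Examples are the sampled answer, the greedy answer and a quantized hidden layer. We write $I_\xi$ for mutual information on a fresh example from $P_\xi$, with the encoder held fixed. We write $\E I$ for the mean of $I_{\xi^*}$ over the rule and the training run. Some compression is necessary for collapse, since $Z=X$ has $I_\xi(Z;C\mid S)=H(C\mid S)$.

Compression alone does not cause collapse in our setting. If $Y=C$ and $0<\beta<1$, the IB objective \citep{tishby1999} satisfies
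\[
-I(Z;Y)+\beta I(X;Z)\ge-(1-\beta)I(Z;Y)\ge-(1-\beta)H(C),
\]
with equality at $Z=C$. Every minimizer therefore retains all of $C$. The collapse proved below comes from the training dynamics.

\section{Theoretical Derivations and Proofs}

We first prove collapse, then derive its consequence for risk, and finally show that the horizon is sharp. A \emph{screened run} is the same algorithm run on examples from $P_0$. We denote its transcript law by $Q_0$ and its expectation by $\E_0$.

\subsection{Theorem 1: Collapse Without Screening}

\begin{theorem}[Collapse Without Screening]\label{thm:main}
Let Assumptions~\ref{as:chance}--\ref{as:gap} hold, and let
\begin{equation}\label{eq:horizon}
T\le\min\Bigl\{\exp\bigl(e^{(1-\varepsilon)r}\bigr),\;M^{\varepsilon k/32}\Bigr\}.
\end{equation}
The following hold for every backbone.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Induced screening.} The law of $\cH_T$, averaged over $\xi^*$, is within total variation distance $4\delta$ of $Q_0$.
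\item \textbf{Approximate case.} Every representation with at most $M^{\varepsilon/4}$ values satisfies
\[
\E I(Z;C\mid S)\le5\delta\log K.
\]
Every representation, of any size, satisfies
\[
\E I(Z;C\mid S)\le5\delta\log K+\frac{4\bigl(\E I(X;Z\mid S)+\log K+1\bigr)}{\varepsilon\,\Copt(C)}.
\]
\item \textbf{Exact case.} Suppose also that $|\phi_j|\le|\phi_1|/2$ always holds for $j\ge2$. For $\alpha\in(0,1)$ put
\[
n_1=4\kappa\log\frac{16m}{\gamma\alpha},\qquad
T_0=\Bigl\lceil\tfrac2\alpha(n_1+1)\exp\bigl(me^{2\eta n_1}\bigr)\Bigr\rceil .
\]
With probability at least $1-2\alpha-4\delta$, for all $t\le T$ such that $N_t>n_1$ or $t\ge T_0$, the greedy answer $Z^*=\operatorname{sign}f_t(X)$ equals $h(S)$ on every prompt. In particular $I(Z^*;C\mid S)=0$.
\end{enumerate}
\end{theorem}

Neither $n_1$ nor $T_0$ depends on $M$. The second term of \eqref{eq:horizon} reflects the diversity of the prompts, and it is redundant when $k\ge e^r$.

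\begin{proof}
We count the updates of a screened run, and then show that so few updates cannot distinguish $P_{\xi^*}$ from $P_0$.

\step{Step 1: Parameters.}
Put $B=M^{\varepsilon/32}=K^{\varepsilon\ell/32}$ and $n=(1-\varepsilon/2)\ell$, so that $K^n=MB^{-16}$. Assumption~\ref{as:gap} gives
\[
\delta\le\frac{\varepsilon\rho\gamma}{100\,mG}\le\frac1{400},\qquad \varepsilon r\ge40,\qquad \kappa\ge\frac{50}\varepsilon .
\]
Hence $\varepsilon^2\ell\ge2000$, so $\ell\ge8000$ and $\varepsilon\ell/32\ge\sqrt\ell\ge2+\log_2\ell$. It follows that
\[
B\ge2K\ell,\qquad B\ge2^G,\qquad B\ge2^{50r/32}\ge e^r\ge\delta^{-16}.
\]
Replace $k$ by $\min\{k,2\lceil e^r\rceil\}$, which preserves the independence assumption. We then have $\sqrt k\le B$ and, by \eqref{eq:horizon}, $T^{1/k}\le B$.

\step{Step 2: A screened run makes few updates.}
We claim that
\begin{equation}\label{eq:budget}
Q_0(N_T>n)\le2\delta .
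\end{equation}
Let $D_t=\sum_{s\le t}\eta_s$, $D'=\sum_{t\le T}\eta_t^2$ and $\Lambda=\log(GT/\delta)$. A split requires some answer to take the less likely value, which has probability at most $Ge^{-|f(X)|}$. So with probability at least $1-\delta$, every split round up to $T$ has $|f(X)|\le\Lambda$.

Let $\Phi_t$ be the value of $\sum_j(u_j^2+v_j^2)$ after round $t$. Then $\Phi_0\le m$, and \eqref{eq:update} gives
\[
\Phi_t\le(1+\eta_t^2)\,\Phi_{t-1}+2\eta_tYf_{t-1}(X).
\]
On the event above we obtain, for any backbone,
\begin{equation}\label{eq:upper}
\Phi_T\le e^{D'}(m+2\Lambda D_T).
\end{equation}

For a lower bound, condition on the past, the current prompt and the sampled answers. This fixes $\eta_t$. In a screened run $Y$ has conditional mean $\E[Y\mid S]$, so $Y\phi_1(X)$ has conditional mean at least $\rho\gamma$. Since
\begin{equation}\label{eq:taylor}
(1+z)^{-2}\le1-2z+4z^2\qquad(|z|\le1/8),
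\end{equation}
the process $u_1^{-2}\exp\bigl(\sum_{s\le t}(2\rho\gamma\eta_s-4\eta_s^2)\bigr)$ is a supermartingale. Its initial value is at most $16$. Put $y=2\rho\gamma D_T$. With probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
\Phi_T\ge u_1^2\ge\tfrac{\delta}{16}\,e^{y-4D'} .
\end{equation}

We now combine \eqref{eq:upper} and \eqref{eq:lower}. The bound on the step size gives $5D'\le\varepsilon y/8$. Also $y\le(3/\varepsilon)e^{\varepsilon y/8}$, and $\Lambda\le\log T+\varepsilon r/4\le2e^{(1-\varepsilon)r}$ because $G\le1/\delta$. Therefore
\[
e^{(1-\varepsilon/4)y}
\le\frac{16}\delta\Bigl(m+\frac{3\Lambda}{\varepsilon\rho\gamma}\Bigr)
\le\frac{112\,m}{\delta\,\varepsilon\rho\gamma}\,e^{(1-\varepsilon)r}
\le\delta^{-2}e^{(1-\varepsilon)r}=e^{(1-3\varepsilon/4)r}.
\]
So $y\le(1-\varepsilon/2)r$. Since $N_T\le D_T/\eta=\kappa y$, this proves \eqref{eq:budget}.

\step{Step 3: The choice of prompts reveals little.}
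Let $b_t(x)$ be the probability that round $t$ splits on prompt $x$. It is determined by $\cH_{t-1}$. Integrating over a fresh example only, define
\[
q_t=\E_{P_0}[b_t(X)],\qquad q_t^\xi=\E_{P_0}[b_t(X)\lambda_\xi],\qquad V_t=\sum_{s\le t}q_s .
\]
In a screened run $2^{-N_t}e^{V_t/2}$ is a supermartingale, because $1-q_t/2\le e^{-q_t/2}$. Thus $V_T\le2N_T\log2+2\log(1/\delta)$ with probability at least $1-\delta$. Together with \eqref{eq:budget} this gives
\begin{equation}\label{eq:good}
Q_0(N_T\le n,\ V_T\le2\ell)\ge1-3\delta .
\end{equation}

Under $P_0$, given $(C,S,Y)$, the $\lambda_\xi$ are $k$-wise independent, have mean one and lie in $[0,K]$. As $k$ is even, for real weights $\beta_\xi$ the $L^k$ norm of $\sum_\xi\beta_\xi(\lambda_\xi-1)$ is the same as under full independence. Symmetrization and Khintchine's inequality bound it by $K\sqrt k\,\|\beta\|_2$. Since $0\le b_t\le1$, H\"older's inequality gives
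\begin{equation}\label{eq:moment}
\E_{P_0}\Bigl[b_t(X)\,\Bigl|\sum_\xi\beta_\xi(\lambda_\xi-1)\Bigr|\Bigr]\le\omega_t\|\beta\|_2,
\qquad \omega_t:=K\sqrt k\,q_t^{1-1/k}.
\end{equation}
A second use of H\"older's inequality shows that
\begin{equation}\label{eq:sum}
V_t\le2\ell\quad\Longrightarrow\quad\sum_{s\le t}\omega_s\le2K\ell\,\sqrt k\,T^{1/k}\le B^3 .
\end{equation}

Let $\Delta_t^\xi=\sum_{s\le t}|q_s^\xi-q_s|$, and call $\xi$ \emph{typical} at time $t$ if $\Delta_t^\xi\le2^{-G}$. This property is determined by $\cH_{t-1}$, and once lost it is never regained. By \eqref{eq:moment} and duality, the vector $(q_t^\xi-q_t)_\xi$ has Euclidean norm at most $\omega_t$. If $V_T\le2\ell$, the triangle inequality and \eqref{eq:sum} give $\|(\Delta_T^\xi)_\xi\|_2\le B^3$. In that case at most $4^GB^6\le B^8$ rules are atypical at time $T$.

\step{Step 4: Comparison of the two runs.}
Let $L_t^\xi$ be the likelihood ratio of $\cH_t$ under rule $\xi$ relative to the screened run. A split round multiplies it by $\lambda_\xi\le K$. A unanimous round multiplies it by
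\[
\frac{1-q_t^\xi}{1-q_t}\le\exp\bigl(2^{G-1}|q_t^\xi-q_t|\bigr),
\]
since unanimity always has probability at least $2^{1-G}$. Let $\tilde L_t^\xi$ be this ratio, frozen after the last round at which $\xi$ is typical. Then $\tilde L_t^\xi\le e^{1/2}K^{N_t}$, so
\begin{equation}\label{eq:flat}
N_t\le n\quad\Longrightarrow\quad \tilde L_t^\xi/M\le2B^{-16}\ \text{ for all }\xi .
\end{equation}

Let $\bar L_t=\frac1M\sum_\xi\tilde L_t^\xi$, so that $\bar L_0=1$. Call round $t\le T$ \emph{active} if $N_{t-1}\le n$, $V_t\le2\ell$ and $\bar L_s\le2$ for all $s<t$. This is determined by $\cH_{t-1}$, and the active rounds form an initial segment. Let $L^*$ be the value of $\bar L$ at the end of that segment.

In an active round put $\beta_\xi=\tilde L_{t-1}^\xi/M$ if $\xi$ is typical at time $t$, and $\beta_\xi=0$ otherwise. By \eqref{eq:flat}, $\|\beta\|_2^2\le2B^{-16}\bar L_{t-1}\le4B^{-16}$. Write $F=\sum_\xi\beta_\xi(\lambda_\xi-1)$. The increment $\bar L_t-\bar L_{t-1}$ equals $F$ if the round splits, and $-\E_{P_0}[b_tF]/(1-q_t)$ if it does not. By \eqref{eq:moment}, its absolute value has conditional mean at most
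\[
2\,\E_{P_0}\bigl[b_t|F|\bigr]\le4B^{-8}\omega_t .
\]
Summing over active rounds and using \eqref{eq:sum} gives $\E_0|L^*-1|\le4B^{-5}$.

Let $\cE=\{N_T\le n,\ V_T\le2\ell,\ |L^*-1|\le\delta/4\}$. By \eqref{eq:good} and Markov's inequality, $Q_0(\cE)\ge1-7\delta/2$. On $\cE$ every round is active, since otherwise $L^*>2$. Removing the at most $B^8$ atypical rules, we find that on $\cE$
\[
\frac1M\sum_{\xi\text{ typical at }T}L_T^\xi\ \ge\ 1-\frac\delta4-2B^{-8}\ \ge\ 1-\frac\delta2 .
\]
Hence, for every set $\mathcal A$ of transcripts, the real run satisfies
\[
\Pr\bigl(\cH_T\in\mathcal A\cap\cE,\ \xi^*\text{ typical at }T\bigr)
\ge(1-\delta/2)\,Q_0(\mathcal A\cap\cE)\ge Q_0(\mathcal A)-4\delta .
\]
This proves (a).

Taking $\mathcal A$ to be the set of all transcripts shows that, with probability at least $1-4\delta$, the event $\cE$ holds and $\xi^*$ is typical. On that event the likelihood ratio is bounded by \eqref{eq:flat}. So every nonnegative function $J$ of the rule and the transcript satisfies
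\begin{equation}\label{eq:transfer}
\E J(\xi^*,\cH_T)\le4\delta\sup J+2B^{-16}\sup_{\cH}\sum_\xi J(\xi,\cH).
\end{equation}

\step{Step 5: The approximate case.}
Fix a transcript and let $\bar p(z\mid s)=\E_\nu\,p(z\mid s,W)$. For fixed $c$, the functions $K\one\{c_\xi(W)=c\}-1$ are centered and orthogonal in $L^2(\nu)$, with squared norm $K-1$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_\xi\bigl(P_\xi(z\mid s,c)-\bar p(z\mid s)\bigr)^2\le K\operatorname{Var}_\nu p(z\mid s,W),
\end{equation}
where $P_\xi(z\mid s,c)=\E_\nu[p(z\mid s,W)\mid c_\xi(W)=c]$. Suppose first that
\begin{equation}\label{eq:small}
\sum_{z:\ \bar p(z\mid s)>0}\frac{\operatorname{Var}_\nu p(z\mid s,W)}{\bar p(z\mid s)}\le B^8\qquad\text{for all }s.
\end{equation}
Each term is at most one, so this holds if $Z$ has at most $M^{\varepsilon/4}=B^8$ values. Now $I_\xi(Z;C\mid S)$ is at most the $\mu$-average of the KL divergence of $P_\xi(\cdot\mid S,C)$ from $\bar p(\cdot\mid S)$, and KL divergence is at most $\chi^2$ divergence. Thus $\sum_\xi I_\xi(Z;C\mid S)\le KB^8$. Since each $I_\xi(Z;C\mid S)\le\log K$, inequality \eqref{eq:transfer} yields
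\[
\E I(Z;C\mid S)\le4\delta\log K+2KB^{-8}\le5\delta\log K .
\]

For a general encoder let $\iota=\log\bigl(p(Z\mid X)/\bar p(Z\mid S)\bigr)$. Let $Z'=Z$ if $\iota\le\log B^8$, and let $Z'$ be a new symbol $*$ otherwise. For the encoder $p'$ of $Z'$, the ratio $\E_\nu[p'(z\mid s,W)^2]/\bar p'(z\mid s)$ is at most $B^8\bar p(z\mid s)$ for $z\ne*$ and at most one for $z=*$. Summing over $z$ and subtracting one shows that $p'$ satisfies \eqref{eq:small}. By the chain rule,
\[
I_\xi(Z;C\mid S)\le I_\xi(Z';C\mid S)+P_\xi(Z'=*)\log K .
\]
Since $P_\xi(z\mid s)\le K\bar p(z\mid s)$, the mean of $\iota$ under $P_\xi$ is at most $I_\xi(X;Z\mid S)+\log K$. Its negative part has mean at most one, because $p\log(\bar p/p)\le\bar p$. Markov's inequality and $\log B^8=\frac{\varepsilon\ell}4\log K$ give
\[
P_\xi(Z'=*)\log K\le\frac{4\bigl(I_\xi(X;Z\mid S)+\log K+1\bigr)}{\varepsilon\ell}.
\]
Taking expectations completes the proof of (b).

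\step{Step 6: The exact case.}
By (a), it suffices to prove (c) for a screened run with failure probability $2\alpha$. Let $\Gamma_t=(\Phi_t-u_1^2)/u_1^2$, so that $\Gamma_0\le16m$. On every prompt $x=(s,w)$,
\begin{equation}\label{eq:sign}
h(s)f_t(x)\ge u_1^2\,(\gamma-\Gamma_t).
\end{equation}
The quantity $\Gamma_t$ is the sum of $v_1^2/u_1^2$ and the terms $u_j^2/u_1^2$ and $v_j^2/u_1^2$ for $j\ge2$. A round multiplies each term by $(1+\zeta/(1+z))^2$. Here $z=\eta_tY\phi_1$ and $\zeta=\eta_tY(\psi-\phi_1)$, where $\psi$ is respectively $-\phi_1$, $\phi_j$ or $-\phi_j$.

The hypothesis of (c) gives $\zeta=-|\zeta|\,h(S)Y$ with $\eta_t\gamma/2\le|\zeta|\le2\eta_t$, and $|\zeta|$ does not depend on $Y$. As $|z|\le\eta_t\le1/8$, the multiplier is at most $1+2\zeta+5\eta_t|\zeta|$. Conditioning as in Step~2, its mean is at most
\[
1-(2\rho-5\eta_t)|\zeta|\le1-\rho|\zeta|\le e^{-\rho\gamma\eta_t/2}.
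\]
By Ville's inequality, with probability at least $1-\alpha$ we have $\Gamma_t\le(16m/\alpha)e^{-\rho\gamma D_t/2}$ for all $t$. The right side of \eqref{eq:sign} is then positive whenever $D_t>\eta n_1$, and in particular whenever $N_t>n_1$.

It remains to bound the waiting time. In a round with $D_{t-1}\le\eta n_1$ we have $|f_{t-1}|\le\Phi_{t-1}\le me^{2\eta n_1}$. Its first two answers disagree with probability at least $\frac12e^{-|f_{t-1}(X)|}$. At most $n_1+1$ such rounds split, so the expected number of such rounds is at most $\alpha T_0$. By Markov's inequality, $D_{T_0}>\eta n_1$ with probability at least $1-\alpha$.
\end{proof}

\begin{remark}[A Plain Linear Head]
A singly exponential horizon remains if the gain is removed, and the shortcut then need not occupy a coordinate. Let $f=\langle\theta,\phi\rangle$ with $\|\theta_0\|_2\le1$ and $\|\phi\|_2\le1$. Replace Assumption~\ref{as:head} by $h(s)\langle\theta^*,\phi(s,w)\rangle\ge\gamma$ for a fixed unit vector $\theta^*$. If $\varepsilon\le\rho\gamma/100$, then (a) and (b) hold for $T\le\min\{e^{\rho\gamma r/400},M^{\varepsilon k/32}\}$.

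Only \eqref{eq:budget} needs a new proof. When all split rounds have $|f(X)|\le\Lambda$, we have $\|\theta_T\|_2^2\le1+3\Lambda D_T$. By Hoeffding's lemma, $\exp(\rho\gamma D_t/2-\langle\theta^*,\theta_t\rangle)$ is a supermartingale in a screened run. So with probability at least $1-2\delta$ we have $\rho\gamma D_T/2\le3\Lambda+\sqrt{3\Lambda D_T}$, and hence $D_T\le48\Lambda/(\rho\gamma)^2$. Since $\Lambda\le\rho\gamma r/200$, this gives $N_T\le0.48\,\ell\le n$.
\end{remark}

\subsection{Theorem 2: A Risk Bound Under Full Coverage}

The coverage bound of \citet{chen2026} assumes that the prediction is a function of $S$. We can now derive an approximate form of that assumption, even when every kind of test example is frequent in training.

\begin{theorem}[Shortcut-Limited Risk]\label{thm:risk}
Let Assumptions~\ref{as:chance}--\ref{as:gap} and \eqref{eq:horizon} hold. Draw a test example with the true rule and any law $\mu'$ in place of $\mu$. Let $\hat Y\in\{\pm1\}$ be any representation, such as the sampled or greedy answer. Then, averaging over the rule and the training run,
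\[
\Pr(\hat Y\ne Y)\ge\min_{h'}\mu'\bigl(h'(S)\ne Y\bigr)-5\delta .
\]
If $\mu'=\mu$, then also
\[
\rho\,\Pr\bigl(\hat Y\ne h(S)\bigr)\le\Pr\bigl(h(S)=Y\bigr)-\Pr(\hat Y=Y)+10\delta .
\]
\end{theorem}

The second inequality says that \emph{every} learner whose reward nearly matches that of the shortcut answers $h(S)$ on nearly all prompts. It does not need the extra hypothesis of Theorem~\ref{thm:main}(c).

\begin{proof}
We replace $\hat Y$ by an answer that ignores $W$.

\step{Step 1: Coupling.}
Let $e_\xi=\E_{\mu'}|P_\xi(+1\mid S,C)-\bar p(+1\mid S)|$, which lies in $[0,1]$. By \eqref{eq:bessel} and Jensen's inequality, $\sum_\xi e_\xi^2\le K/4$. So at most $K/\delta^2$ rules have $e_\xi>\delta/2$. Applying \eqref{eq:transfer} to the indicator of that event gives
\[
\E e_{\xi^*}\le\delta/2+4\delta+2KB^{-16}\delta^{-2}\le5\delta .
\]
We can therefore couple $\hat Y$ with an answer $\bar Y\sim\bar p(\cdot\mid S)$, independent of $(C,Y)$ given $(S,\cH_T)$, so that $\Pr(\hat Y\ne\bar Y)\le5\delta$.

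\step{Step 2: Comparison of risks.}
The answer $\bar Y$ is a randomized function of $S$, which proves the first inequality. If $\mu'=\mu$, Assumption~\ref{as:chance} gives
\[
\Pr(h(S)=Y)-\Pr(\bar Y=Y)=\E\bigl[h(S)Y\,\one\{\bar Y\ne h(S)\}\bigr]\ge\rho\Pr(\bar Y\ne h(S)).
\]
Replacing $\bar Y$ by $\hat Y$ changes each side by at most $5\delta$.
\end{proof}

\subsection{Theorem 3: The Exact Escape Time}

\begin{theorem}[Escape from the Shortcut]\label{thm:escape}
Consider the noisy-hint task under Assumption~\ref{as:gap}, with $m\ge2$, $\gamma\le1/2$ and initial readout $a=0$. Suppose $\eta_t=\eta$ in every split round, as holds for $G=2$ with a constant learning rate. There is a backbone satisfying Assumption~\ref{as:head} such that, with probability at least $1-5\delta$,
\[
c_{\xi^*}(w)\,f_t(s,w)\ge e^{r/2}\qquad\text{for all $(s,w)$ and all }t\ge\kappa\exp\bigl(e^{(1+\varepsilon)r}\bigr).
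\]
The greedy answer then equals $C$, so $I_{\xi^*}(Z^*;C\mid S)=H(C\mid S)$.
\end{theorem}

\begin{proof}
Set $\phi_1=\gamma S$, and $\phi_j=0$ for $j\ge3$. In the first phase, which lasts for $n_0=\lceil\ell+\log_2(1/\delta)\rceil$ splits, set $\phi_2=\gamma S$. Afterwards set $\phi_2=c_{\hat\xi}(W)$, where $\hat\xi$ is a rule consistent with those $n_0$ examples. The bounds in Step~1 of Theorem~\ref{thm:main} give $r\ge80$ and $r\le n_0/\kappa\le(1+\varepsilon/100)r$.

\step{Step 1: The rule is identified.}
In the first phase, coordinates $1$ and $2$ have the same weights $(u,v)$, and $f=2\gamma(u^2-v^2)S$. The probability of a split does not depend on the example. The recorded examples are therefore independent draws from $P_{\xi^*}$. By pairwise independence, a wrong rule fits each of them with probability $1/2$. Thus $\Pr(\hat\xi\ne\xi^*)\le M2^{-n_0}\le\delta$.

\step{Step 2: The weights in the first phase.}
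Initially $u=v=1/2$. Each split multiplies $u$ by $1+\eta\gamma U$ and $v$ by $1-\eta\gamma U$. From $\eta^2\le\varepsilon/(200\kappa)$ and \eqref{eq:taylor},
\[
\E(1+\eta\gamma U)^2\le e^{(1+\varepsilon/200)/\kappa},\qquad
\E(1-\eta\gamma U)^2\le1,\qquad
\E(1+\eta\gamma U)^{-2}\le e^{-(1-\varepsilon/50)/\kappa}.
\]
By the inequalities of Ville and Markov, the following hold together with probability at least $1-3\delta$. Throughout the phase $u^2+v^2\le F_0:=e^{(1+\varepsilon/4)r}$. At its end $u^2\ge\frac\delta4e^{(1-\varepsilon/50)r}$ and $v^2\le1/\delta$. The last two bounds give
\begin{equation}\label{eq:margin}
\tfrac12u^2-v^2\ge\tfrac18e^{0.92r}-e^{r/16}\ge e^{r/2}.
\end{equation}

\step{Step 3: The length of the first phase.}
A round of this phase that starts with $u^2+v^2\le F_0$ has $|f|\le F_0$, so it splits with probability at least $\frac12e^{-F_0}$. The expected number of such rounds is at most $2n_0e^{F_0}$. With probability at least $1-\delta$, their number is at most
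\[
2n_0e^{F_0}/\delta\le\kappa e^{2F_0}\le\kappa\exp\bigl(e^{(1+\varepsilon)r}\bigr).
\]

\step{Step 4: The policy stays correct.}
Assume all the events above. Each later split multiplies $u_2$ by $1+\eta$, multiplies $v_2$ by $1-\eta$, and multiplies $u_1$ and $v_1$ by at most $1+\eta$. At the switch $u_2=u_1\ge v_1$, so $|u_1^2-v_1^2|\le u_2^2$ from then on. Hence
\[
c_{\xi^*}(w)f_t(s,w)\ge u_2^2-v_2^2-\gamma u_2^2\ge\tfrac12u_2^2-v_2^2 .
\]
The right side never decreases, and at the switch it satisfies \eqref{eq:margin}.
\end{proof}

\section{Worked Instances}

In this section we use the noisy-hint task with $\rho<1$. We fix $\rho$, $\gamma$, $G$ and $\eta\le\rho\gamma/200$, and take $\eta_t=\eta$ in split rounds. A learner that uses the answer to every prompt identifies the rule with probability $0.99$ from $\lceil\log_2M\rceil+7$ prompts, by eliminating inconsistent rules.

\paragraph{Copying one symbol.}
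Let $W$ be uniform on $\{\pm1\}^M$ with $M$ even, and let $c_\xi(W)=W_\xi$. Then $k=M$, and the second term of \eqref{eq:horizon} is redundant. Fix $m\ge2$ and $\gamma\le1/2$, and start from $a=0$. Let $T^*$ be the least number of prompts after which some backbone has expected accuracy at least $(3+\rho)/4$, halfway between the shortcut and the rule. Theorems~\ref{thm:risk} and~\ref{thm:escape}, with $\varepsilon=100\eta/(\rho\gamma)$, give
\[
1-\varepsilon\le\liminf_{M\to\infty}\frac{\log\log T^*}{\Copt(C)/\Copt(S)}
\le\limsup_{M\to\infty}\frac{\log\log T^*}{\Copt(C)/\Copt(S)}\le1+\varepsilon .
\]

\paragraph{Evaluating a polynomial.}
Let $W$ be a uniform polynomial of degree less than $k$ over the field with $M=2^\ell$ elements, written in $d=k\ell$ bits. Let $c_\xi(W)=(-1)^{\operatorname{Tr}W(\xi)}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. These rules are $k$-wise independent. Fix $A\ge1$, and take $\varepsilon=1/2$ and $\ell=\lceil16(A+1)\kappa\log k\rceil$. For large even $k$, Assumption~\ref{as:gap} holds for every width $m\le d^A$, and the right side of \eqref{eq:horizon} equals $2^{d/64}$. Elimination solves this task from $O(\log d)$ examples in polynomial time. Under group-relative training, no backbone satisfying Assumption~\ref{as:head} beats the accuracy of the hint by more than $o(1)$ within $2^{d/64}$ prompts.

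\section{Conclusion}

In the model studied here, collapse does not require the shortcut to explain the reward. Any advantage over chance suffices, once the complexity gap is large. The shortcut makes the policy confident, a confident policy produces unanimous groups, and unanimous groups are discarded even when every answer in them is wrong. The best backbone escapes after a number of prompts that is doubly exponential in $\Copt(C)/\Copt(S)$. The bound holds even if the true value of $C$ is supplied to the backbone in every split round. Richer feedback on those rounds alone therefore cannot remove it.

\section*{Limitations}

\noindent\textbf{Scope of the model.} \citet{chen2026} state their theorem without fixing an algorithm or a task family. We fix both. Answers are binary and are sampled from a single logit, so sampled chains of thought are not covered. The guarantees are averages over a rule that the initial model does not know.

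\medskip\noindent\textbf{Training of the head.} The head takes plain on-policy gradient steps, one prompt at a time, with no KL penalty, entropy bonus or weight decay. Such regularizers can prevent saturation, and our bounds do not apply to them. The ratio $r$ is proportional to the step size, so the bounds are void when $\eta$ is of order $1/\Copt(C)$ or smaller.

\medskip\noindent\textbf{Constants.} The constant in the top exponent is sharp as $\eta\to0$. The other constants, the second term of \eqref{eq:horizon} and the time $T_0$ are not optimized. We report no experiments.

\begin{thebibliography}{99}

\bibitem[Abbe and Sandon(2020)]{abbe2020}
E.~Abbe and C.~Sandon. 2020. On the universality of deep learning. In \emph{NeurIPS}.

\bibitem[Amid and Warmuth(2020)]{amid2020}
E.~Amid and M.~K. Warmuth. 2020. Winnowing with gradient descent. In \emph{COLT}.

\bibitem[Armstrong(2026)]{armstrong2026}
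J.~Armstrong. 2026. Source-side sufficiency for the information bottleneck: Exact reduction and finite-block equivalence. arXiv:2604.26744.

\bibitem[Blum et~al.(1994)]{blum1994}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}.

\bibitem[Cai et~al.(2026)]{cai2026}
P.~Cai, T.~Fang, X.~Li, Q.~Zeng, G.~Li, and J.~Chen. 2026. Curriculum reinforcement learning can incentivize reasoning capacity in LLMs beyond the base model. arXiv:2606.22317.

\bibitem[Cesa-Bianchi et~al.(2006)]{cesa2006}
N.~Cesa-Bianchi, C.~Gentile, and L.~Zaniboni. 2006. Worst-case analysis of selective sampling for linear classification. \emph{Journal of Machine Learning Research}, 7.

\bibitem[Chen et~al.(2026)]{chen2026}
Z.~Chen, Y.~Zhang, W.~Geng, Z.~Ding, and Y.~Sun. 2026. The paradox of outcome optimization: A causal information-theoretic bound on reasoning shortcuts in LLMs. arXiv:2606.00674.

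\bibitem[LaBonte and Muthukumar(2026)]{labonte2026}
T.~LaBonte and V.~Muthukumar. 2026. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.

\bibitem[Li et~al.(2021)]{li2021}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. 2021. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270.

\bibitem[Novikoff(1962)]{novikoff1962}
A.~B.~J. Novikoff. 1962. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}.

\bibitem[Pezeshki et~al.(2021)]{pezeshki2021}
M.~Pezeshki, S.-O. Kaba, Y.~Bengio, A.~Courville, D.~Precup, and G.~Lajoie. 2021. Gradient starvation: A learning proclivity in neural networks. In \emph{NeurIPS}.

\bibitem[Ran-Milo et~al.(2026)]{ranmilo2026}
Y.~Ran-Milo, Y.~Alexander, S.~Mendel, and N.~Cohen. 2026. Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158.

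\bibitem[Razin et~al.(2024)]{razin2024}
N.~Razin et~al. 2024. Vanishing gradients in reinforcement finetuning of language models. In \emph{ICLR}.

\bibitem[Seung et~al.(1992)]{seung1992}
H.~S. Seung, M.~Opper, and H.~Sompolinsky. 1992. Query by committee. In \emph{COLT}.

\bibitem[Shao et~al.(2024)]{shao2024}
Z.~Shao et~al. 2024. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.

\bibitem[Tavakoli and Bose(2026)]{tavakoli2026}
H.~Tavakoli and B.~Bose. 2026. What should an information bottleneck encoder learn? Separating representation learning from rate control. arXiv:2610.36255.

\bibitem[Tishby et~al.(1999)]{tishby1999}
N.~Tishby, F.~C. Pereira, and W.~Bialek. 1999. The information bottleneck method. In \emph{Allerton Conference on Communication, Control, and Computing}.

\bibitem[Yu et~al.(2025)]{yu2025}
Q.~Yu et~al. 2025. DAPO: An open-source LLM reinforcement learning system at scale. arXiv:2503.14476.

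\end{thebibliography}
\end{document}
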